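# Minimax rates for penalized empirical risk minimization over Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classifiers that minimize the empirical hinge risk penalized by the norm of a Besov space $\mathcal B_{spq}(\mathbb R^d)$. For a Bayes rule in $\mathcal B_{rp\infty}(\mathbb R^d)$ and under a strong margin assumption, Loustau (2009) obtained the rate $n^{-\frac rs\frac{2u}{2u+d}}$, where $u=s+d(\frac12-\frac1p)$, and asked whether it is optimal. We show that the minimax rate is $(\log n/n)^{rp/d}$, logarithm included. This exponent is more than twice the earlier one. The penalized minimizer attains it for every $1\le p=q<\infty$ and $s>d/p$, without knowledge of $r$. For all other $q$ and all equivalent norms we also improve the rate, and reach the minimax one when $p=1$.

## 1. Introduction

### 1.1. Classification framework

Let $(X_i,Y_i)$, $1\le i\le n$, with $n\ge2$, be independent copies of a pair $(X,Y)\in\mathbb R^d\times\{-1,1\}$ with law $P$. Write $P_n$ for their empirical measure and $\eta(x)=\mathbb P(Y=1\mid X=x)$. We work under the two assumptions of Loustau [9].

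**(A1)** $X$ has a density that lies between $a>0$ and $A$ on a set $\mathcal X\subset[0,L]^d$ and vanishes elsewhere. Here $L$ is an integer.

**(A2)** On $\mathcal X$, $|\eta-\frac12|\ge\eta_0>0$ and $\min(\eta,1-\eta)\ge\eta_1>0$.

The first half of (A2) is the margin condition of [11]. Neither $\eta$ nor the density is assumed to be smooth.

The Bayes rule is $f^*=\operatorname{sign}(2\eta-1)$ on $\mathcal X$, and we put $f^*=0$ outside $\mathcal X$. The excess risk of a real function $f$ is
$$R(f,f^*)=P(\operatorname{sign}f(X)\ne Y)-P(f^*(X)\ne Y).$$
Write $\ell f(x,y)=(1-yf(x))_+$ for the hinge loss, $R_\ell(f,f^*)=P(\ell f-\ell f^*)$ for the excess hinge risk, and $\pi f=\max(-1,\min(1,f))$. Zhang's inequality [19] gives
$$R(f,f^*)\le R_\ell(\pi f,f^*)\le R_\ell(f,f^*).\tag{1}$$

### 1.2. SVM regularization

A support vector machine (SVM) minimizes $P_n\ell f+\alpha_n\|f\|^2$ over a reproducing kernel Hilbert space. Rates for it are given in [3, 15, 16], and in [8] for Sobolev spaces. These works bound the excess hinge risk by a localized empirical process argument and then apply (1).

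The last step can lose a great deal. This is known for plug-in rules [2], and Cabannes and Vigogna [4] exhibit SVMs whose classification error converges exponentially fast. We shall see that (1) is also far from sharp when the Bayes rule has jumps and the SVM is tuned to be minimax optimal.

### 1.3. Besov regularization

Loustau [9] replaced the Hilbert space by a Besov space and considered
$$\min_{f\in\mathcal B_{spq}(\mathbb R^d)}\big(P_n\ell f+\alpha_n\phi(\|f\|)\big),\qquad s>d/p,\tag{2}$$
for $1\le p\le2$. From a bound on local Rademacher averages he derived an oracle inequality for $\alpha_n\gtrsim n^{-2u/(2u+d)}$, where $u=s+d(\frac12-\frac1p)$. When $f^*\in\mathcal B_{rp\infty}(\mathbb R^d)$, his best rate is $n^{-\frac rs\frac{2u}{2u+d}}$.

Schölpple, Liu and Steinwart [13] recently improved on this rate within a general theory of regularization in Banach spaces of functions. They control the surrogate risk through entropy numbers and a variance bound. In its classical form [15, Theorem 7.23], this type of analysis leaves an estimation term $\alpha_n^{-d/(2s)}/n$ for a quadratic penalty and $s>d/2$. The second line of the table below is what that term gives when balanced against the approximation bounds of Section 5.3.

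Put $\gamma=rp$; Lemma 1 shows that $\gamma\le1$. The table lists exponents of $1/n$. Its last column is for a Bayes rule on an interval with finitely many jumps, with $p=q=2$ and $s=1$.

| Result | Exponent | Example |
|---|---|---|
| Loustau [9] | $\frac rs\frac{2u}{2u+d}$ | $1/3$ |
| Entropy and variance bound | $\gamma\big/\big(d+\gamma+\frac ds(\frac\gamma2-r)\big)$ | $1/2$ |
| Corollary 1 (any $q$, any equivalent norm) | $\gamma\big/\big(d+\frac ds(\gamma-r)\big)$ | $2/3$ |
| Theorem 2 ($q=p$) and the lower bound of Theorem 3 | $\gamma/d$ | $1$ |

The main result is Theorem 2. It bounds the excess risk by the $L^1$ modulus of continuity of $f^*$ at the scale $(\log n/n)^{1/d}$. For $p=2$ the estimator is an SVM.

Rates of this form are known for partition rules on related classes: see Lecué [7] for dyadic histograms and Scott and Nowak [14] for dyadic trees. Their lower bounds match up to a logarithm. Our contribution is to show that the convex procedure (2) attains the rate, and that the logarithm is necessary on the Besov class.

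The proofs use two ideas. First, under (A2) the hinge risk grows linearly around its minimizer, so the labels act like impulsive noise in an $L^1$ fit. Hohage and Werner [6] exploit such noise in inverse problems by interpolating between an $L^1$ norm and a smoothness norm, and our Lemma 3 is in the same spirit. Second, we localize the minimization with a slowly decaying exponential weight, a device borrowed from elliptic estimates [1]. This lets us count misclassified cubes directly, without (1).

Section 2 sets up the wavelet tools and states a uniform deviation inequality. Section 3 gives the oracle inequality, the rates and the lower bound. Section 4 concludes, and Section 5 contains the proofs.

## 2. Wavelet framework

Throughout, $1\le p<\infty$, $1\le q\le\infty$ and $\tau:=s-d/p>0$. We write $|x|$ for the maximum norm of a vector and $|E|$ for the Lebesgue measure of a set. The half-open dyadic cubes of side $2^{-j}$ form the family $\mathcal Q_j$, and are said to have level $j$.

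Positive constants $c,C,K_0$ depend only on $d,L,a,A,\eta_0,\eta_1,s,p,q$, the wavelets and the chosen norm, unless stated otherwise.

### 2.1. Besov spaces and wavelets

#### 2.1.1. Wavelet bases

Let $\psi^0$ be a tensor product Daubechies scaling function and $\psi^1,\dots,\psi^{2^d-1}$ the associated wavelets [5, 12]. We take them continuously differentiable up to an integer order larger than $s$, and supported in $[-D,D]^d$ for an integer $D$. For $\lambda=(j,k,l)$ with $k\in\mathbb Z^d$, put
$$|\lambda|=j,\qquad x_\lambda=2^{-j}k,\qquad S_\lambda=x_\lambda+2^{-j}[-D,D]^d,$$
$$\psi_\lambda(x)=\psi^l(2^jx-k),\qquad f_\lambda=2^{jd}\int f\psi_\lambda .$$
The cubes $S_\lambda$ of a given level have bounded overlap. Moreover $\sum_k\psi_{(j,k,0)}=1$, and $\int\psi^l=0$ for $l\ge1$.

Let $\Lambda_J$ consist of the indices $(J,k,0)$ and the indices $(j,k,l)$ with $j\ge J$ and $l\ge1$. Each family $(\psi_\lambda)_{\lambda\in\Lambda_J}$ is an orthogonal basis of $L^2(\mathbb R^d)$. Sums over $\lambda$ run over $\Lambda_0$ unless indicated otherwise. For $j\ge1$ define
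$$\Pi_jf=\sum_{|\lambda|<j}f_\lambda\psi_\lambda=\sum_kf_{(j,k,0)}\psi_{(j,k,0)}.$$

#### 2.1.2. Besov spaces

The space $\mathcal B_{spq}=\mathcal B_{spq}(\mathbb R^d)$ is normed by
$$\|f\|_{spq}=\Big\|\Big(2^{j\tau}\big(\textstyle\sum_{|\lambda|=j}|f_\lambda|^p\big)^{1/p}\Big)_{j\ge0}\Big\|_{\ell^q};\tag{3}$$
see [12]. Since $\tau>0$, its elements are continuous and their expansions over each $\Lambda_J$ converge absolutely and uniformly. We write $\|\cdot\|$ for an arbitrary norm equivalent to (3), such as the one used in [9].

We measure the regularity of the Bayes rule by
$$\omega(t)=\sup_{|v|\le t}\big|\{x:f^*(x+v)\ne f^*(x)\}\big|.$$
This function is nondecreasing and subadditive, and $\omega(2L)\ge|\mathcal X|\ge1/A$. Hence
$$\omega(mt)\le m\,\omega(t)\quad(m\in\mathbb N),\qquad\omega(t)\ge ct\quad(0<t\le1).\tag{4}$$

**Lemma 1.** *Let $r>0$. Then $f^*\in\mathcal B_{rp\infty}$ if and only if $\omega(t)=O(t^{rp})$ as $t\to0$. In that case $rp\le1$.*

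*Proof.* For $r<2$, a function $f\in L^p$ belongs to $\mathcal B_{rp\infty}$ exactly when its second differences satisfy $\|\Delta_v^2f\|_p=O(|v|^r)$ [17]. The function $\Delta_v^2f^*$ is integer valued and bounded by $4$. Thus $\|\Delta^2_vf^*\|_p^p$ is comparable to $|\{\Delta_v^2f^*\ne0\}|$, which is at most $2\omega(|v|)$.

Conversely, an arithmetic progression of length four in $\{-1,0,1\}$ is constant. So $f^*(x+v)\neq f^*(x)$ implies that $\Delta_v^2f^*$ is nonzero at $x$ or at $x+v$. This proves the equivalence for $r<2$, and (4) gives $rp\le1$. For $r\ge2$ both conditions fail, because each implies the corresponding condition for $r=3/2$. ∎

For $0<\gamma\le1$, let $\mathcal P(\gamma,M)$ be the set of laws satisfying (A1), (A2) and $\omega(t)\le Mt^\gamma$ on $(0,1]$. By Lemma 1, the smoothness hypothesis of [9] says that $P\in\mathcal P(rp,M)$ for some $M$.

**Remark 1.** On a regular domain, little depends on extending $f^*$ by zero. Suppose that $\mathcal X$ has finite perimeter and that $f^*$ agrees on $\mathcal X$ with some $F\in\mathcal B_{rp\infty}$, $r<2$. If $x,x+v,x+2v\in\mathcal X$ and $f^*(x+v)\ne f^*(x)$, then $|\Delta_v^2F(x)|\ge2$. Hence $\omega(t)=O(t^{rp}+t)$. The same observation shows that $rp>1$ is possible only if $f^*$ is locally constant, up to null sets, in the interior of $\mathcal X$. We do not seek faster rates in that degenerate case.

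### 2.2. Local complexity of Besov balls

The next inequality plays the role of the local Rademacher bound in [9, Theorem 1].

**Theorem 1.** *Assume (A1) and (A2), and let $0<h\le1$. With probability at least $1-Ch^{-d}e^{-cnh^d}$, every $f\in\mathcal B_{spq}$ satisfies*
$$c\,R_\ell(\pi f,f^*)\le P_n(\ell f-\ell f^*)+h^s\|f\|+C\omega(h).$$

From now on we set
$$h_n=\Big(\frac{K\log n}{n}\Big)^{1/d},\qquad K\ge K_0,$$
where $K_0$ is a sufficiently large constant.

**Remark 2.** With $h=h_n$, each unit of norm costs $(\log n/n)^{s/d}$, in place of $n^{-2u/(2u+d)}$ in [9]. When $s>d$, this allows smoothing parameters far below $1/n$.

## 3. Statistical performances

### 3.1. Oracle inequality

Let $\phi\ge0$ with $\phi(0)=0$, and let $\hat f_n$ be an estimator that solves (2) up to an additive error $1/n$.

**Proposition 1 (Oracle inequality).** *Assume (A1) and (A2), and put $\zeta_n=\sup_{x\ge0}(h_n^sx-\alpha_n\phi(x))$. Then*
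$$\mathbb E R_\ell(\pi\hat f_n,f^*)\le C\Big(\inf_{f\in\mathcal B_{spq}}\big(R_\ell(f,f^*)+\alpha_n\phi(\|f\|)\big)+\zeta_n+\omega(h_n)\Big).$$

For the linear penalty $\phi(x)=x$, we have $\zeta_n=0$ as soon as $\alpha_n\ge h_n^s$.

### 3.2. Rates of convergence

**Corollary 1 (Arbitrary Besov norm).** *Take $\phi(x)=x$ and $\alpha_n=h_n^s$. For every $0<r\le1/p$,*
$$\sup_{P\in\mathcal P(rp,M)}\mathbb E R(\hat f_n,f^*)\le C\Big(\frac{\log n}n\Big)^{\frac{rp}d\cdot\frac s{s+r(p-1)}},$$
*where $C$ also depends on $K$ and $M$. The same bound holds for $\phi(x)=x^2$, with a choice of $\alpha_n$ depending on $r$.*

For $p=1$ the exponent is $rp/d$. For $p>1$ there is a loss, which the next theorem removes. Define
$$\hat g\in\arg\min_{f\in\mathcal B_{spp}}\big(P_n\ell f+h^{sp}\|f\|_{spp}^p\big).\tag{5}$$
A minimizer exists. Indeed, a minimizing sequence is bounded in norm, so along a subsequence all its coefficients converge. The functions then converge pointwise because $\tau>0$, and Fatou's lemma applies to the penalty. We write $\hat g_n$ for a measurable choice of $\hat g$ when $h=h_n$.

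**Theorem 2 (Minimax rate).** *Assume (A1) and (A2). Let $1\le p<\infty$, $s>d/p$ and $0<h\le1$. With probability at least $1-Ch^{-d}e^{-cnh^d}$, every minimizer in (5) satisfies*
$$R(\hat g,f^*)\le C\,\omega(h).$$
*Consequently $\mathbb ER(\hat g_n,f^*)\le C\omega(h_n)$, and for all $0<r\le1/p$ and $M>0$,*
$$\sup_{P\in\mathcal P(rp,M)}\mathbb ER(\hat g_n,f^*)\le CM\Big(\frac{K\log n}n\Big)^{rp/d}.$$

**Remark 3.** For $p=2$, $\hat g_n$ is the SVM with kernel $\sum_\lambda2^{-2\tau|\lambda|}\psi_\lambda(x)\psi_\lambda(x')$ and smoothing parameter $(K\log n/n)^{2s/d}$. Its hypothesis space is the Sobolev space of order $s$.

**Remark 4.** The estimator uses neither $r$ nor $M$. The threshold $K_0$ depends on the constants in (A1) and (A2), but hold-out removes the need to know them. Compute (5) on half of the sample for $h=2^{-j}$, $0\le j\le\log_2n$, and keep the classifier with the fewest errors on the other half. Under the margin condition, selection among $m$ classifiers has expected excess risk at most $C$ times the best one plus $C\log(2m)/n$ [10, Section 8.5]. By (4), this remainder is absorbed by $\omega(h_n)$.

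**Remark 5.** The condition $\eta_1>0$ can be dropped from Theorem 2 if the loss in (5) is replaced by $\frac34(1-yf(x))_++\frac14(1+yf(x))_+$. The only change in the proof is indicated after Lemma 3.

### 3.3. Fast rates and optimality

**Theorem 3 (Lower bound).** *Let $0<\gamma\le1$, $a\le1\le A$, $\eta_0+\eta_1\le\frac12$ and $M\ge6d$. There is $c=c(d,\gamma,\eta_0)>0$ such that, for all large $n$,*
$$\inf_{\tilde f_n}\sup_{P\in\mathcal P(\gamma,M)}\mathbb ER(\tilde f_n,f^*)\ge c\Big(\frac{\log n}n\Big)^{\gamma/d},$$
*where the infimum is over all classifiers built from the sample.*

Theorems 2 and 3 answer the optimality question raised in [9, Section 3.3]. The exponent obtained there is always less than half the optimal one:
$$\frac rs\,\frac{2u}{2u+d}=\frac\gamma{p\tau+d}\cdot\frac{2\tau+d}{2(\tau+d)}\le\frac{\gamma(2\tau+d)}{2(\tau+d)^2}<\frac\gamma{2d}.$$
The exponent in Corollary 1 exceeds $\gamma/(2d)$ throughout the range $p\le2$ of [9], since then $r(p-1)<s$. It also exceeds the second line of the table whenever $s>d/2$: the two denominators differ by $\gamma(1-\frac d{2s})$.

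If both sets $\{f^*=\pm1\}$ have finite perimeter, then $\gamma=1$ and the rate is $(\log n/n)^{1/d}$. In particular, a Bayes rule on an interval with finitely many jumps is learned at the fast rate $\log n/n$, for every $p$ and every $s>1/p$. This example is treated in [9] with $r=\frac12+\frac1p$, a value that Lemma 1 excludes.

Finally, for $p>1$ Theorem 2 cannot be deduced from (1).

**Proposition 2.** *Let $p>1$, let $X$ be uniform on $[0,1]^d$, and let $\eta=3/4$. There is a constant $C$ such that, for all large $n$,*
$$\mathbb ER_\ell(\pi\hat g_n,f^*)\ge(\log n)^{-C}.$$

Thus $\hat g_n$ fits the noise enough to keep its hinge risk from decaying polynomially, while its sign converges at the minimax rate.

## 4. Conclusion

Under (A1) and (A2), the minimax rate for Bayes rules in a ball of $\mathcal B_{rp\infty}$ is $(\log n/n)^{rp/d}$, and Besov-penalized hinge risk minimization attains it adaptively. Every $p$ works, including the Hilbertian case $p=2$.

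For $p=1$, optimality holds for all $q$ and all equivalent norms. For $p>1$, our proof uses the fact that $\|f\|_{spp}^p$ is a sum of local terms. For other norms we obtain Corollary 1, whose exponent tends to the optimal one as $s\to\infty$. We do not know whether those norms give the exact minimax rate at a fixed $s$.

## 5. Proofs

For $E\subset\mathbb R^d$, the quantities $P(E)$ and $P_n(E)$ refer to the event $\{X\in E\}$.

### 5.1. Proof of Theorem 1

For $f\in\mathcal B_{spq}$ and $Q\in\mathcal Q_j$, $j\ge1$, put $E_Q(f)=\sup_Q|f-\Pi_jf|$. Write $\operatorname{osc}_Tf=\sup_Tf-\inf_Tf$.

**Lemma 2.** *Let $\sigma\in\mathbb R$ and $Q\in\mathcal Q_j$, and let $T\subset Q$ be a dyadic cube of level $j+i$. Then*
$$\sup_Q|f-\sigma|\le\frac C{|Q|}\int_Q|f-\sigma|+CE_Q(f),\tag{6}$$
$$\operatorname{osc}_Tf\le\frac{C2^{-i}}{|Q|}\int_Q|f-\sigma|+CE_Q(f).\tag{7}$$

*Proof.* The restrictions to $[0,1]^d$ of the integer translates of $\psi^0$ span a finite-dimensional space of $C^1$ functions that contains the constants. On this space the $C^1$ and $L^1$ norms are equivalent. By rescaling, $v=\Pi_jf-\sigma$ satisfies
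$$\sup_Q|v|+2^{-j}\sup_Q|\nabla v|\le C|Q|^{-1}\int_Q|v|.$$
Both claims follow, since $|f-\sigma-v|\le E_Q(f)$ on $Q$. ∎

Put $\delta_0=a\eta_0/(2A)\le1/4$. For $\sigma=\pm1$, call a cube $T$ *$\sigma$-pure* if $|\{x\in T:f^*(x)\ne\sigma\}|\le\delta_0|T|$.

**Lemma 3.** *There are a constant integer $i_0\geq 0$ and, for each $j\ge1$, an event $\Omega_j$ of probability at least $1-C2^{jd}\exp(-cn2^{-jd})$ on which the following hold.*

*(i) $P_n(Q)\le2A|Q|$ for every dyadic cube $Q$ of level at most $j$.*

*(ii) If $Q\in\mathcal Q_j$ and all its subcubes of level $j+i_0$ are $\sigma$-pure, then for every $f\in\mathcal B_{spq}$,*
$$P_n\big((\ell f-\ell\sigma)\mathbb 1_Q\big)\ge c\int_Q|f-\sigma|-C|Q|E_Q(f).\tag{8}$$

*Proof.* If $T$ is $\sigma$-pure, then
$$P(\sigma Y\mathbb 1_T)\ge\big(2a\eta_0(1-\delta_0)-A\delta_0\big)|T|\ge a\eta_0|T|,\qquad P(X\in T,Y=-\sigma)\ge\tfrac34a\eta_1|T|.$$
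Let $\Omega_j$ be the event that every $T\in\mathcal Q_{j+i_0}$ satisfies $P_n(T)\le2A|T|$, and that every $\sigma$-pure one also satisfies
$$P_n(\sigma Y\mathbb 1_T)\ge\tfrac12a\eta_0|T|,\qquad P_n(X\in T,Y=-\sigma)\ge\tfrac12a\eta_1|T|.\tag{9}$$
The variables involved are bounded by $1$ and have variance at most $A|T|$. At most $L^d/|T|$ cubes have positive probability. Bernstein's inequality and a union bound give the stated probability. Claim (i) follows by summation.

For a $\sigma$-pure $T$, consider the convex function
$$z\mapsto P_n\big([(1-Y\sigma z)_+-(1-Y\sigma)_+]\mathbb 1_T\big).$$
It vanishes at $z=1$. Its left derivative there is $-P_n(\sigma Y\mathbb 1_T)$, and its right derivative is $P_n(X\in T,Y=-\sigma)$. By (9), it is at least $c_0|T||z-1|$, where $c_0=\frac a2\min(\eta_0,\eta_1)$. Take $z=\sigma f(x)$, use that the loss is $1$-Lipschitz, and average over $x\in T$:
$$P_n\big((\ell f-\ell\sigma)\mathbb 1_T\big)\ge c_0\int_T|f-\sigma|-2A|T|\operatorname{osc}_Tf.$$
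Sum over $T\subset Q$ and apply (7). Choosing $i_0$ so that $2AC2^{-i_0}\le c_0/2$, with $C$ as in (7), gives (8). ∎

For the loss of Remark 5, the left derivative is $-\frac12P_n(\sigma Y\mathbb 1_T)$ and the right derivative is at least $\frac14P_n(T)\ge\frac14P_n(\sigma Y\mathbb 1_T)$. So (8) holds without $\eta_1$. Apart from (8), the proof of Theorem 2 only uses that the loss is convex, nonnegative, $1$-Lipschitz and equal to $1$ at the origin.

We next divide $\mathbb R^d$ into an inner region $I$, an outer region $O$ and an undecided region $U$.

**Lemma 4.** *Let $1\le J\le j$. There are a partition $\mathbb R^d=I\cup O\cup U$ into unions of cubes of $\mathcal Q_J$ and a finite linear combination $f_0$ of the $\psi_{(J,k,0)}$, all nonrandom, with the following properties.*

*(i) $I\subset[0,L]^d$, the closures of $I$ and $O$ are disjoint, $|f_0|\le C$, and $f_0=0$ on $O$.*

*(ii) On each cube $Q\subset I$ of level $J$, $f_0$ is a constant $\sigma_Q=\pm1$, and all subcubes of $Q$ of level $j+i_0$ are $\sigma_Q$-pure.*

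*(iii) Let $\Gamma=I^c\cup\{f_0\ne f^*\}$. With probability at least $1-\exp(-cn2^{-jd})$,*
$$|U|+P(\Gamma)+P_n(\Gamma)\le C2^{(j-J)d}\omega(2^{-J}).\tag{10}$$

*Proof.* For $Q\in\mathcal Q_J$, let $Q^+$ be the concentric cube of side $(2D+1)2^{-J}$, and put
$$\mu(Q)=\min_{\sigma\in\{-1,0,1\}}|\{x\in Q^+:f^*(x)\ne\sigma\}|.$$
Take $\sigma=f^*(y)$, average over $y\in Q$, and sum over $Q$. By (4),
$$\sum_Q\mu(Q)\le2^{Jd}\int_{|v|\le(D+1)2^{-J}}\omega(|v|)\,dv\le C\omega(2^{-J}).\tag{11}$$

Let $\sigma_Q$ be a value that $f^*$ takes on a subset of $Q$ of largest measure. Set $f_0=\sum_Q\sigma_Q\psi_{(J,k_Q,0)}$, where $2^{-J}k_Q$ is the lower corner of $Q$. This sum is finite and bounded by $C$.

Call $Q$ regular if $\mu(Q)\le\delta_02^{-(j+i_0)d}$. In that case $\mu(Q)\le|Q|/4$, so the value achieving $\mu(Q)$ equals $\sigma_{Q'}$ for every $Q'\in\mathcal Q_J$ inside $Q^+$. Two regular cubes that touch therefore have the same value. Also $f_0=\sigma_Q$ on a regular cube $Q$, because the scaling functions sum to one.

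Let $I$ be the union of the regular cubes with $\sigma_Q\ne0$, let $O$ be the union of the other regular cubes, and let $U$ be the rest. Then (i) and (ii) hold. By (11),
$$|U|\le C2^{(j-J)d}\omega(2^{-J}),\qquad P(\Gamma)\le A|U|+A\sum_Q\mu(Q)\le C2^{(j-J)d}\omega(2^{-J}).$$
Bernstein's inequality gives $P_n(\Gamma)\le2P(\Gamma)+2^{-jd}$ with the stated probability. Finally $2^{-jd}\le C\omega(2^{-J})$ by (4). ∎

To prove Theorem 1, apply Lemma 4 with $J=j$, and suppose that $\Omega_j$ and (10) hold. Off $I$ we have $\ell f-\ell f^*\ge-2$. On $I$ we have $\ell f_0-\ell f^*\ge-2\cdot\mathbb 1_\Gamma$. Summing (8) therefore gives
$$P_n(\ell f-\ell f^*)\ge c\int_I|f-f_0|-C\sum_{Q\subset I}|Q|E_Q(f)-2P_n(\Gamma).$$
On the other hand,
$$R_\ell(\pi f,f^*)\le P|\pi f-f^*|\le A\int_I|f-f_0|+2P(\Gamma).$$

It remains to bound the sum. We have
$$E_Q(f)\le C\sum_{i\ge j}\max\{|f_\lambda|:|\lambda|=i,\ S_\lambda\cap Q\ne\emptyset\},$$
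and each $S_\lambda$ of level $i\geq j$ meets at most $C$ cubes of $\mathcal Q_j$. The inequalities of Hölder and Minkowski give
$$\sum_{Q\subset I}|Q|E_Q(f)\le C2^{-jd/p}\Big(\sum_QE_Q(f)^p\Big)^{1/p}\le C2^{-jd/p}\sum_{i\ge j}2^{-i\tau}\|f\|\le C2^{-js}\|f\|.$$
Hence, for a constant $C_1\ge1$,
$$cR_\ell(\pi f,f^*)\le P_n(\ell f-\ell f^*)+C_12^{-js}\|f\|+C\omega(2^{-j}).$$
Take the least $j\ge1$ with $C_12^{-js}\le h^s$. Then $ch\le2^{-j}\le h$, and the theorem follows. ∎

### 5.2. Proof of Proposition 1

We always have $R_\ell(\pi\hat f_n,f^*)\le2$, so by (4) we may assume $h_n\le1$. For $K_0$ large, the event of Theorem 1 with $h=h_n$ has probability at least $1-C/n$. On this event, for any fixed $f$,
$$\begin{aligned}cR_\ell(\pi\hat f_n,f^*)&\le P_n(\ell\hat f_n-\ell f^*)+\alpha_n\phi(\|\hat f_n\|)+\zeta_n+C\omega(h_n)\\&\le P_n(\ell f-\ell f^*)+\alpha_n\phi(\|f\|)+\zeta_n+C\omega(h_n)+1/n.\end{aligned}$$
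Take expectations. Since $P_n(\ell f-\ell f^*)\ge-2$, the complementary event adds at most $C/n$. By (4), $1/n\le h_n^d\le C\omega(h_n)$. ∎

### 5.3. Proof of Corollary 1

Put $\gamma=rp$, and assume $h_n\le1$, the other case being trivial. All coefficients of $f^*$ are bounded by $C$, and at most $C$ of them are nonzero at level $0$. For $|\lambda|=j\ge1$, the wavelet has mean zero, so
$$f^*_\lambda=\frac{2^{jd}}{|S_\lambda|}\int_{S_\lambda}\int_{S_\lambda}(f^*(x)-f^*(y))\psi_\lambda(x)\,dx\,dy.$$
Summing as in (11), we get for all $j\ge0$
$$\sum_{|\lambda|=j}|f^*_\lambda|^p\le C\sum_{|\lambda|=j}|f^*_\lambda|\le C2^{jd}\omega(2^{-j})\le C2^{j(d-\gamma)}.$$
Since $r\le1/p<s$, it follows that
$$\|\Pi_Jf^*\|\le C2^{J(s-r)},\qquad R_\ell(\Pi_Jf^*,f^*)\le A\|f^*-\Pi_Jf^*\|_{L^1}\le C2^{-J\gamma}.$$

Let $H=h_n^{s/(s+\gamma-r)}$, so that $h_n^sH^{r-s}=H^\gamma$ and $H\ge h_n$. Apply Proposition 1 with $f=\Pi_Jf^*$ and $2^{-J}\asymp H$. By (1), the excess risk is at most $CH^\gamma$, as claimed.

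For $\phi(x)=x^2$, take $\alpha_n=h_n^sH^{s-r}$. Then $\alpha_n\|\Pi_Jf^*\|^2\le CH^\gamma$ and $\zeta_n=H^\gamma/4$. ∎

### 5.4. Proof of Theorem 2

We repair $\hat g$ near the cubes where it is wrong. Each such cube yields a gain of order $h^d$ in empirical risk, whereas the repair costs only a small multiple of $h^d$ per wrong or undecided cube.

Three parameters will be fixed, in this order: $\kappa\in(0,1]$ and integers $m,N\ge1$. Within this proof, $c$ and $C$ do not depend on them, and $C_\kappa$ may depend on $\kappa$. Put
$$j_0=\lceil\log_2(1/h)\rceil,\qquad J=j_0-m,\qquad j_1=j_0+N,\qquad H=2^{-J},$$
so that $2^{m-1}h<H\le2^mh$.

If $J<1$, then $h\ge2^{-m}$ and the claim follows from (4). Otherwise apply Lemma 4 to the pair $(J,j_1)$, and work on the event where $\Omega_{j_1}$ and (10) hold.

#### 5.4.1. Fine scales

Let $|\lambda|\ge j_0$ and $\hat g_\lambda\ne0$. Moving this coefficient towards zero cannot decrease the objective in (5). Together with Lemma 3(i), this gives
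$$p\,h^{sp}2^{|\lambda|\tau p}|\hat g_\lambda|^{p-1}\le P_n|\psi_\lambda|\le Ch^d.$$
Since $sp=d+\tau p$ and $2^{j_0}h\ge1$, we obtain $|\hat g_\lambda|^{p-1}\le C2^{-(|\lambda|-j_0)\tau p}$. Therefore
$$\sup_x\sum_{|\lambda|\ge j_0+i}|\hat g_\lambda\psi_\lambda(x)|\le\varepsilon_i.\tag{12}$$
For $p>1$, this holds for all $i\geq0$ with $\varepsilon_i=C2^{-i\tau p/(p-1)}$. For $p=1$, it holds with $\varepsilon_i=0$ for all $i$ above a constant. In both cases $\varepsilon_i\to0$, and the sequence does not depend on $h,\kappa,m,N$.

#### 5.4.2. Bad cubes

Put $w=\hat g-f_0$. Call a cube $Q\subset I$ of level $J$ *bad* if $\sup_Q|w|\ge1$. Let $B$ be the union of the bad cubes and $G=I\setminus B$. Let $k_B$ and $k_U$ be the numbers of level-$J$ cubes in $B$ and $U$, and put $k=k_B+k_U$. On $G$ we have $\operatorname{sign}\hat g=f_0$, so
$$R(\hat g,f^*)\le A|B|+P(\Gamma).\tag{13}$$

Fix a constant $i_1$ such that $C\varepsilon_{i_1}\le1/2$, with $C$ as in (6). Every bad cube contains a cube $Q'$ of level $j_0+i_1$ with $\sup_{Q'}|w|\ge1$. By (6) and (12), $\int_{Q'}|w|\ge c|Q'|$. Hence
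$$\int_B|w|\ge c\,h^dk_B.\tag{14}$$

#### 5.4.3. A competitor

Define the weight
$$W(x)=\exp\Big(-\kappa\big(H^{-1}\operatorname{dist}(x,G^c)-2D\big)_+\Big).$$
It equals $1$ off $G$ and has three further properties.

**(W1)** If $|x-y|\le2DH$, then $|W(x)-W(y)|\le C\kappa H^{-1}|x-y|\,W(x)$. In particular $W(y)\le CW(x)$.

**(W2)** For $\lambda\in\Lambda_J$, either $W=1$ on $S_\lambda$, or $S_\lambda\subset G$.

**(W3)** $\int_IW\le C_\kappa kH^d$.

The first holds because $\log W$ is $\kappa/H$-Lipschitz. The second holds because $S_\lambda$ has diameter at most $2DH$. For the third, recall that the closures of $G$ and $O$ are disjoint. Thus $\operatorname{dist}(x,G^c)=\operatorname{dist}(x,B\cup U)$ for $x\in I$. On $I$, the weight is therefore at most the sum of $Ce^{-\kappa\operatorname{dist}(x,Q)/H}$ over the $k$ cubes $Q$ of $B\cup U$. Each term has integral at most $C_\kappa H^d$.

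Our competitor is
$$\tilde g=f_0+\sum_{\lambda\in\Lambda_J}(1-W(x_\lambda))w_\lambda\psi_\lambda=Wf_0+(1-W)\hat g+e,\tag{15}$$
where
$$e=\sum_{\lambda\in\Lambda_J}(W-W(x_\lambda))w_\lambda\psi_\lambda.$$
By (W2), only indices with $S_\lambda\subset G$ contribute to these sums. For such indices $|w_\lambda|\le C$, because $|w|<1$ on $G$. By (W1),
$$|e|\le C\kappa W\sum_{\lambda\in\Lambda_J,\ S_\lambda\subset G}2^{J-|\lambda|}|w_\lambda\psi_\lambda|\le CW\mathbb 1_G.\tag{16}$$
It follows that
$$\tilde g=f_0\ \text{ off }G,\qquad|\tilde g|\le C\ \text{ on }\mathbb R^d,\qquad|\tilde g-\hat g|\le CW\ \text{ on }G.\tag{17}$$
For $\lambda\in\Lambda_0$ with $|\lambda|\ge J$, orthogonality gives
$$w_\lambda=\hat g_\lambda,\qquad\tilde g_\lambda=(1-W(x_\lambda))\hat g_\lambda.\tag{18}$$
Since $\tilde g$ also has compact support, it belongs to $\mathcal B_{spp}$.

#### 5.4.4. Gain in empirical risk

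By (15), convexity and the Lipschitz property of the loss,
$$\ell\hat g-\ell\tilde g\ge W(\ell\hat g-\ell f_0)-|e|.\tag{19}$$
Off $I$, the first term on the right is at least $-C$, since the loss is nonnegative and $f_0$ is bounded.

Let $Q\subset I$ have level $j_1$, and put $W_Q=\inf_QW$. By (W1), $0\le W-W_Q\le C\kappa W_Q$ on $Q$. By (12), $E_Q(\hat g)\le\varepsilon_N$. Lemma 3(i) and (6) give
$$P_n(|w|\mathbb 1_Q)\le C\int_Q|w|+C\varepsilon_N|Q|.$$
Combining these facts with (8),
$$\begin{aligned}P_n\big(W(\ell\hat g-\ell f_0)\mathbb 1_Q\big)&\ge W_QP_n\big((\ell\hat g-\ell f_0)\mathbb 1_Q\big)-C\kappa W_QP_n(|w|\mathbb 1_Q)\\&\ge(c-C\kappa)\int_QW|w|-C\varepsilon_N\int_QW.\end{aligned}\tag{20}$$

We now bound $P_n|e|$ from the first inequality in (16). For $J\le|\lambda|<j_1$, we have $P_n(S_\lambda)\le C2^{-|\lambda|d}$ and $|w_\lambda|\le C2^{|\lambda|d}\int_{S_\lambda}|w|$. With (W1), this yields
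$$P_n(W|w_\lambda\psi_\lambda|)\le C\int_{S_\lambda}W|w|.$$
The supports at each level have bounded overlap, and the factors $2^{J-|\lambda|}$ are summable over the levels. The levels $|\lambda|\ge j_1$ contribute at most $C\varepsilon_NP_n(W\mathbb 1_G)\le C\varepsilon_N\int_IW$, by (12), (18), (W1) and Lemma 3(i). Thus
$$P_n|e|\le C\kappa\int_IW|w|+C\varepsilon_N\int_IW.\tag{21}$$

Sum (20) over $Q$ and insert the result, with (21), in (19). Fix $\kappa$ small enough that the coefficient of $\int_IW|w|$ is a positive constant. Since $W=1$ on $B$, (14) and (W3) give
$$P_n\ell\hat g-P_n\ell\tilde g\ge c\,h^dk_B-C_\kappa2^{md}\varepsilon_Nh^dk-CP_n(\Gamma).\tag{22}$$

#### 5.4.5. Cost in penalty

By (18), the levels $j\ge J$ do not increase the penalty. Fix a level $j<J$. By (17), all coefficients of $\tilde g$ are bounded by $C$. Each $S_\lambda$ is connected, and the closures of $G$ and $O$ are disjoint, so there are three cases.

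- *$S_\lambda$ meets $B\cup U$.* There are at most $Ck$ such indices at level $j$, and each has $|\tilde g_\lambda|^p-|\hat g_\lambda|^p\le C$.
- *$S_\lambda\subset O$.* Then $\tilde g_\lambda=0$.
- *$S_\lambda\subset G$.* By convexity and (17),
$$|\tilde g_\lambda|^p-|\hat g_\lambda|^p\le C|\tilde g_\lambda-\hat g_\lambda|\le C2^{jd}\int_{S_\lambda}W.$$
By (W3), these terms sum to at most $C_\kappa2^{jd}H^dk\le C_\kappa k$.

Using $\tau>0$ once more, we find
$$h^{sp}\big(\|\tilde g\|_{spp}^p-\|\hat g\|_{spp}^p\big)\le C_\kappa k\,h^{sp}\sum_{j<J}2^{j\tau p}\le C_\kappa2^{-m\tau p}h^dk.\tag{23}$$

#### 5.4.6. End of the proof

Since $\hat g$ is a minimizer, the left side of (22) is at most the left side of (23). Hence
$$c\,h^dk_B\le C_\kappa\big(2^{-m\tau p}+2^{md}\varepsilon_N\big)h^d(k_B+k_U)+CP_n(\Gamma).$$
Choose $m$, and then $N$, so that $C_\kappa(2^{-m\tau p}+2^{md}\varepsilon_N)\le c/2$. Then $h^dk_B\le h^dk_U+CP_n(\Gamma)$, and so
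$$|B|\le|U|+C2^{md}P_n(\Gamma).$$
The three parameters are now constants. By (13), (10) and (4), $R(\hat g,f^*)$ is at most a constant times $\omega(h)$. Since $2^{-j_1}\asymp h$, Lemmas 3 and 4 give the stated probability.

For $h=h_n\le1$ and $K_0$ large, the exceptional event has probability at most $C/n\le C\omega(h_n)$. For $h_n>1$, the bound in expectation follows from (4). The last claim of the theorem follows because $\omega(t)\le CMt^{rp}$ for all $t>0$: for $t>1$, use $\omega(t)\le2L^d\le C\omega(1)$. ∎

### 5.5. Proof of Theorem 3

Let $X$ be uniform on $[0,1]^d$. Put
$$\chi=2\eta_0\log\frac{1+2\eta_0}{1-2\eta_0},\qquad b=\frac\gamma{16d\chi},\qquad m=\Big\lceil\Big(\frac n{b\log n}\Big)^{1/d}\Big\rceil.$$
Divide the unit cube into $m^d$ cells of side $1/m$. Form $k=\lceil m^{d-\gamma}\rceil$ disjoint groups, each of $T=\lfloor m^d/k\rfloor$ cells. Since $k\le2m^{d-\gamma}$, we have $\log T\ge\frac\gamma{2d}\log n$ for large $n$.

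A vector $\theta\in\{1,\dots,T\}^k$ selects one cell in each group. Let $f_\theta$ equal $-1$ on the selected cells, $1$ on the rest of the unit cube, and $0$ outside. Take $\eta=\frac12+\eta_0f_\theta$. The resulting law $P_\theta$ satisfies (A1) and (A2).

A cube $Q$ of side $z$ satisfies
$$|Q\triangle(Q+v)|\le2dz^{d-1}\min(z,|v|)\le2dz^{d-\gamma}|v|^\gamma.$$
Hence $\omega(t)\le2d(1+km^{\gamma-d})t^\gamma\le6dt^\gamma$, and $P_\theta\in\mathcal P(\gamma,M)$.

Given a classifier $\tilde f_n$, let $\hat\theta_i$ be the cell of group $i$ in which it predicts $-1$ on the largest volume. If $\hat\theta_i\ne\theta_i$, the classifier disagrees with $f_\theta$ on a volume at least $m^{-d}$ within these two cells. Therefore
$$R(\tilde f_n,f_\theta)\ge2\eta_0m^{-d}\sum_{i=1}^k\mathbb 1_{\{\hat\theta_i\ne\theta_i\}}.$$

Draw $\theta$ uniformly, and condition on all its coordinates except $\theta_i$. The $T$ remaining laws of the sample have pairwise Kullback–Leibler divergence $2\chi nm^{-d}\le\frac14\log T$. Fano's inequality [18] gives, for large $n$,
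$$\mathbb P(\hat\theta_i\ne\theta_i)\ge1-\frac{\frac14\log T+\log2}{\log T}\ge\frac12.$$
The average excess risk is thus at least $\eta_0km^{-d}\ge\eta_0m^{-\gamma}$. ∎

### 5.6. Proof of Proposition 2

Here we may take $a=A=1$. Choose $j$ with $n\le2^{jd}<2^dn$. Call a sample point *isolated* if its label is $-1$ and no other sample point lies within distance $2D2^{-j}$. For large $n$, the proportion $Z$ of isolated points satisfies
$$\mathbb EZ\ge\tfrac14\big(1-(4D)^d/n\big)^{n-1}\ge c.$$

Let $v$ be the sum of the $\psi_\lambda$, $\lambda=(j,k,0)$, for which $S_\lambda$ contains an isolated point. Then $v=1$ at the isolated points and $v=0$ at the other sample points. The function $v$ is bounded by $C$, is supported in a fixed cube, and has no wavelet coefficient at levels $j$ and above. Hence $\|v\|_{spp}\le Cn^{s/d}$.

Fix $f_1\in\mathcal B_{spp}$ equal to $1$ on $[0,1]^d$, and put $t=(\log n)^{-1-\frac{sp}{d(p-1)}}$. On the unit cube, $\ell f_1-\ell\hat g_n\le1-\pi\hat g_n$. Comparing $\hat g_n$ with $f_1-tv$ in (5) gives
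$$P_n(1-\pi\hat g_n)\ge tZ-Ch_n^{sp}\big(1+t^pn^{sp/d}\big)=tZ-o(t),\tag{24}$$
where the remainder is nonrandom.

Let $j_0=\lceil\log_2(1/h_n)\rceil$ and work on $\Omega_{j_0}$, whose probability tends to one. The bound (12) holds there, since its proof only uses Lemma 3(i) at level $j_0$. All subcubes of $[0,1]^d$ are $1$-pure, and $P_n\ell\hat g_n\le1$ by comparison with the zero function. Summing (8) therefore gives $\int_{[0,1]^d}|\hat g_n-1|\le C$.

Let $Q$ and $T$ range over the dyadic subcubes of $[0,1]^d$ of levels $j_0+N$ and $j_0+N+i$ respectively. Each has empirical mass at most $2\cdot2^{-j_0d}$. Applying (7) on each $Q$, with (12), we get
$$\begin{aligned}P_n(1-\pi\hat g_n)&\le\sum_TP_n(T)\Big(\frac1{|T|}\int_T(1-\pi\hat g_n)+\operatorname{osc}_T\hat g_n\Big)\\&\le C2^{(N+i)d}\int_{[0,1]^d}(1-\pi\hat g_n)+C2^{Nd-i}+C\varepsilon_N.\end{aligned}$$
Choose $N$ and then $i$, both $O(\log\log n)$, so that the last two terms sum to at most $t^2$. The integral equals $2R_\ell(\pi\hat g_n,f^*)$. By (24),
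$$(\log n)^CR_\ell(\pi\hat g_n,f^*)\ge tZ-o(t)\quad\text{on }\Omega_{j_0}.$$
Since $\mathbb E(Z\mathbb 1_{\Omega_{j_0}})\ge c-o(1)$, taking expectations completes the proof. ∎
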